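# A Short Proof of a Corrected PAC Bound for Decision Trees with Pruning

Claude

*Autonomous unpublished manuscript*

**Abstract.** The main theorem of Kim [1993] asserts that a consistent decision tree of minimum rank, once pruned to rank $r$, has error at most $\varepsilon$ with high probability under the uniform distribution, whatever the rank $p$ of the target. As printed, this is false whenever $p>r$, so it has no proof at full strength. We give a short proof of a corrected theorem with the same algorithm, targets and sample size. The error is at most $\eta_{p,r}+\varepsilon^2/2$, where $\eta_{p,r}$ is given by a binomial probability and is zero for $p\le r$. The proof consists of one induction on trees and one union bound. We also show that the added term $\eta_{p,r}$ is attained.

## I. Introduction

Ehrenfeucht and Haussler [1989] showed that decision trees of fixed rank are learnable in the probably approximately correct (PAC) model [Valiant, 1984]. Their procedure Findmin returns a consistent tree of least rank. Kim [1993] added a procedure Prune, which cuts this tree down to a prescribed rank, and stated a PAC guarantee for the combination (Kim's Theorem VI.2). Kim's argument estimates the pruning error through maximal trees and a comparison with a second pruning procedure. It then counts the trees of bounded rank and applies a theorem on classification noise [Angluin and Laird, 1988].

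The last step is invalid, and the statement fails for the exclusive-or of two variables. We therefore fall short of the printed claim, necessarily. We prove it in full for $p\le r$, and prove a sharp replacement for $p>r$.

Two observations keep the proof short. First, a recurrence found by Kim has a coin-tossing solution, with which the pruning error can be bounded by a direct induction. Second, Kim's sample size is large enough for the union bound of Blumer et al. [1987] to be taken over *all* Boolean functions. Maximal trees, the second procedure, the count of trees and the noise theorem are then unnecessary.

Related work treats other kinds of pruning. Kearns and Mansour [1998] compare a bottom-up algorithm with the best pruning of a given tree. Feldman et al. [2013] bound the error of truncating a tree of low rank at a fixed depth, using, as we do, the fact that one subtree has smaller rank. We know of no earlier correction or shorter proof of Kim's theorem. We have not been able to consult the later article with the same title [Kim and Koehler, 1996], and our remarks concern only the 1993 text.

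Sections II–IV describe the model and the two procedures. Section V bounds the pruning error. Section VI gives the counterexample and the corrected theorem. Section VII rules out two stronger corrections, and Section VIII concludes.

## II. PAC Learning under the Uniform Distribution

The instance space is $X_n=\{0,1\}^n$, with variables $v_1,\dots,v_n$ and the uniform distribution. For Boolean functions $g,h$ on $X_n$, put
$$d(g,h)=\mathrm{Prob}\{x: g(x)\ne h(x)\}.$$
This distance satisfies the triangle inequality. The *error* of a hypothesis $h$ for a target $f$ is $d(h,f)$. A random sample $S$ of size $m$ consists of $m$ examples $(x,f(x))$, with the points $x$ independent and uniform. A function is *consistent* with $S$ if it agrees with every example.

## III. Binary Decision Trees

### 1. Definitions

**Definition III.0** *(Trees and rank)*: A decision tree $Q$ is either a leaf labelled 0 or 1, or a root variable $v$ with subtrees $Q_0$ and $Q_1$, followed when $v=0$ and $v=1$ respectively. We also write $Q$ for the function computed. The tree is *reduced* if no path repeats a variable.

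A leaf has rank 0. A tree whose subtrees have ranks $a\ge b$ has rank $\max(a,b+1)$. The rank of a function is the least rank of a tree computing it, and $F_n^r$ is the set of functions on $X_n$ of rank at most $r$.

The definition gives the following rule.

> **(R)** A tree other than a leaf has rank at most $k$ if and only if one subtree has rank at most $k$ and the other has rank at most $k-1$.

### 2. Finding a consistent tree of minimum rank

A variable $v$ splits a sample $S$ into parts $S_0^v$ and $S_1^v$ according to its value. It is *informative* if both parts are nonempty.

**Definition III.1** *(Find and Findmin: [Ehrenfeucht and Haussler, 1989])*: Find$(S,k)$ proceeds as follows.

1. If all labels in $S$ agree, return a leaf with that label. Otherwise, if $k=0$, fail.
2. Take the first informative $v$ for which at least one of Find$(S_0^v,k-1)$ and Find$(S_1^v,k-1)$ succeeds. If there is none, fail.
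3. If one of these two calls failed, repeat it with bound $k$, and fail if it fails again. Return the tree with root $v$ and the two resulting subtrees.

Findmin$(S)$ returns the first tree obtained from Find$(S,0)$, Find$(S,1),\dots$

The next lemma is due to the same authors. We include its proof for completeness.

**Lemma III.2:** Find$(S,k)$ succeeds exactly when some tree of rank at most $k$ is consistent with $S$, and it then returns a reduced such tree. Hence Findmin$(S)$ is a reduced consistent tree of least rank.

**Proof:** Use induction on $|S|$. A returned tree is consistent, and has rank at most $k$ by (R). It is reduced because $v$ is not informative on any subset of $S_0^v$ or of $S_1^v$.

Conversely, suppose $S$ contains both labels, and let $T$ be a smallest consistent tree of rank at most $k$. Then $k\ge1$, and the root variable of $T$ is informative, since otherwise a subtree would be consistent. By (R) and induction, this variable passes the test in Step 2, so Step 2 selects some variable. A repeated call in Step 3 succeeds by induction, because $T$ is consistent with every part of $S$. ■

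## IV. Pruning a Tree to a Desired Rank

**Definition IV.0** *(Prune with tree labelling: [Kim, 1993])*: For a reduced tree $Q$ and $r\ge0$, define $P_r(Q)$ as follows.

1. If $Q$ has rank at most $r$, return $Q$.
2. Otherwise, if $r=0$, return a leaf labelled with the majority value of $Q$ on $X_n$, choosing 0 in a tie.
3. Otherwise let $A$ be the subtree of larger rank, choosing $Q_1$ in a tie, and let $B$ be the other subtree. Keep the root.
   - (a) If $B$ has rank less than $r$, replace $A$ by $P_r(A)$ and keep $B$.
   - (b) If not, replace $A$ by $P_{r-1}(A)$ and $B$ by $P_r(B)$.

This is Kim's Prune$(r,k,Q,S)$, where $k$ is the rank of $Q$, with symmetric cases merged. Step 3(a) covers Kim's Cases 1 and 3, and Step 3(b) covers Cases 2, 4 and 5.

## V. Bounding the Pruning Error

**Definition V.0:** Put $\eta_{k,r}=0$ for $k\le r$. For $k>r\ge0$, put
$$\eta_{k,r}=\mathrm{Prob}\{\text{at least } r \text{ heads in } k+r-1 \text{ fair tosses}\}-\tfrac12 .$$

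By symmetry, the formula also gives 0 when $k=r\ge1$. An extra toss cannot reduce the number of heads, so $\eta_{k,r}$ is nondecreasing in $k$, and hence nonnegative. Also $\eta_{k,0}=1/2$ for $k\ge1$. Conditioning on the first toss gives
$$\eta_{k,r}=\tfrac12\,\eta_{k,r-1}+\tfrac12\,\eta_{k-1,r}\qquad(k>r\ge1).\tag{1}$$
This is the recurrence in the proof of Kim's Lemma V.5. Solving it by coin tosses is the classical method for the problem of points.

**Lemma V.1** *(The pruning error)*: If $Q$ is reduced and has rank $k$, then $P_r(Q)$ has rank at most $r$, and $d(Q,P_r(Q))\le\eta_{k,r}$.

**Proof:** Use induction on the size of $Q$, for all $r$ at once. In Step 1 the distance is 0. In Step 2 the majority leaf has distance at most $1/2=\eta_{k,0}$. The rank bound is immediate in both steps.

In Step 3, one new subtree has rank at most $r$ and the other at most $r-1$, so the rank bound follows from (R). Neither subtree reads the root variable, so $d(Q,P_r(Q))$ is the average of the distances incurred in $A$ and in $B$. These subtrees have ranks at most $k$ and $k-1$ respectively. By induction and monotonicity, the average is at most $\frac12\eta_{k,r}$ in case (a). In case (b) it is at most $\frac12\eta_{k,r-1}+\frac12\eta_{k-1,r}=\eta_{k,r}$. ■

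## VI. Sample Size and the Corrected Theorem

For $n\ge r\ge1$, Kim's constant $\mu_{n,r}$ is given by
$$1-2\mu_{n,r}=\begin{cases}2^{-(n-r)}, & r=1,\\[2pt] \left(1+\frac{n-r}{4}\right)2^{-(n-r)}, & r>1,\end{cases}$$
and Kim's condition on the sample size is
$$m\ \ge\ \frac{2}{\varepsilon^2(1-2\mu_{n,r})^2}\left\{\left(\frac{en}{r}\right)^r\ln(8n)+\ln\frac2\delta\right\}.\tag{2}$$
Kim's Theorem VI.2 asserts that, for every $p\le n$, every $f\in F_n^p$ and all $0<\varepsilon,\delta<1$, condition (2) makes the error of $P_r(\mathrm{Findmin}(S))$ at most $\varepsilon$ with probability at least $1-\delta$.

**Example VI.0** *(A counterexample)*: Let $n\ge2$, $p=2$, $r=1$ and $f=v_1\oplus v_2$. By (R), a tree of rank at most 1 is a leaf or has a leaf next to its root. It is therefore constant on some half-cube $\{v_i=a\}$. Since $f$ is balanced on every such half-cube, every member of $F_n^1$ has error at least $1/4$. For $\varepsilon<1/4$, the asserted conclusion fails on every sample.

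The theorem of Angluin and Laird does not apply here. It requires a target inside the hypothesis class and labels corrupted independently at random, and pruning provides neither. The following statement keeps all of Kim's hypotheses and changes only the error bound.

**Theorem VI.1:** Let $n\ge r>0$, $p\le n$, $f\in F_n^p$ and $0<\varepsilon,\delta<1$. Let $S$ be a random sample of $f$ whose size satisfies (2). Then $h=P_r(\mathrm{Findmin}(S))$ belongs to $F_n^r$, and with probability at least $1-\delta$,
$$d(h,f)\le\eta_{p,r}+\varepsilon^2/2 .$$
In particular, Kim's conclusion $d(h,f)\le\varepsilon$ holds whenever $p\le r$, and more generally whenever $\eta_{p,r}\le\varepsilon-\varepsilon^2/2$.

**Proof:** Put $t=\varepsilon^2/2$. Since $1+j/4\le(5/4)^j$ for integers $j\ge0$, we have $(1-2\mu_{n,r})^2\le(25/64)^{n-r}\le2^{-(n-r)}$. Also $(en/r)^r\ln(8n)\ge2^r$. Thus (2) implies
$$tm\ge 2^n+\ln(1/\delta).\tag{3}$$
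A fixed function with error greater than $t$ is consistent with $S$ with probability at most $e^{-tm}$. There are $2^{2^n}$ Boolean functions, and $2^{2^n}e^{-tm}\le\delta$ by (3). So, with probability at least $1-\delta$, every consistent function has error at most $t$.

By Lemma III.2, $Q=\mathrm{Findmin}(S)$ is consistent and reduced. Its rank is at most $p$, because $f$ is itself consistent. Lemma V.1 now gives $h\in F_n^r$ and, on the event above,
$$d(h,f)\le d(h,Q)+d(Q,f)\le\eta_{p,r}+t.\qquad■$$

The same proof corrects Kim's Corollary VI.4. It also gives a sample size polynomial in $n$ for fixed $p$, whereas (2) always exceeds $2^n$.

**Corollary VI.2:** The bound $d(h,f)\le\eta_{p,r}+\varepsilon$ holds with probability at least $1-\delta$ if (2) is replaced by either of the following conditions:

(i) $\displaystyle m\ge\frac{(en/r)^r\ln(8n)+\ln(1/\delta)}{\varepsilon\,\bigl(1-\exp(-(1-2\mu_{n,r})^2/2)\bigr)}$;

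(ii) $1\le p<n$ and $\displaystyle m\ge\frac{(en/p)^p\ln(8n)+\ln(1/\delta)}{\varepsilon}$.

**Proof:** Take $t=\varepsilon$ in the preceding proof. In case (i), the inequality $1-e^{-x}\le x$ and the same estimates give (3). In case (ii), take the union bound over $F_n^p$ only, and use $|F_n^p|\le(8n)^{(en/p)^p}$ [Ehrenfeucht and Haussler, 1989, Lemma 1]. ■

The added term never exceeds Kim's own bound $\mu_{n,r}$ on the pruning error. To see this, put $a_{k,r}=2^{k-r}(1-2\eta_{k,r})\ge0$. Then $a_{r,r}=1$, and (1) becomes $a_{k,r}=a_{k-1,r}+a_{k,r-1}/4$. Hence $a_{k,r}\ge1$ for $k\ge r\ge1$, and so $a_{k,r}\ge1+(k-r)/4$ for $k\ge r\ge2$. It follows that $\eta_{p,r}\le\eta_{n,r}\le\mu_{n,r}$.

## VII. Other Possible Corrections

This section shows the limits of any repair, and is not used in the proof above. We need two standard facts: fixing variables cannot increase the rank of a function, and the parity of $k$ variables has rank $k$ [Dahiya and Mahajan, 2022, Proposition 2.6 and Table 1].

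These facts extend Example VI.0 to all $n\ge p>r$. Let $f$ be the parity of $r+1$ variables. However the other variables are fixed, a member of $F_n^r$ must differ from $f$ somewhere on the resulting subcube. Its error is therefore at least $2^{-(r+1)}$, whichever algorithm produced it.

For Kim's algorithm we can be exact. Assume that Find scans the variables in a fixed order, which we name $v_1,v_2,\dots$. Call a sample *complete* if it contains every point of $X_n$.

**Theorem VII.0** *(The added term is attained)*: Let $p>r\ge1$ and $n\ge p+r$. There is an $f\in F_n^p$ such that $P_r(\mathrm{Findmin}(S))$ has error exactly $\eta_{p,r}$ for every complete sample $S$ of $f$.

**Proof:** For $k\ge1$ and $0\le s\le k$, define a function $g_{k,s}$ of $k+s$ ordered variables. If $s=0$ or $s=k$, it is the parity of the first $k$ variables. Otherwise, put
$$g_{k,s}(0,y)=g_{k,s-1}(y),\qquad g_{k,s}(1,y)=g_{k-1,s}(y).$$
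By (R) and induction, $g_{k,s}$ has rank at most $k$. It has a parity of $k$ variables as a restriction, so its rank is exactly $k$.

Let $S$ be a complete sample of $g_{k,s}$, allowing further irrelevant variables at the end of the order. By Lemma III.2, $Q=\mathrm{Findmin}(S)=\mathrm{Find}(S,k)$ computes $g_{k,s}$ and has rank $k$. We show by induction on $k+s$ that $d(Q,P_s(Q))=\eta_{k,s}$.

If $s=k$, nothing is pruned. If $s=0$, the distance is $1/2$ because parity is balanced. Otherwise, Find tries the first variable. The call with bound $k-1$ succeeds on the 1-part and fails on the 0-part, where it is repeated with bound $k$. Thus $Q_0$ and $Q_1$ are the trees that Findmin produces from complete samples of $g_{k,s-1}$ and $g_{k-1,s}$. Their ranks are $k$ and $k-1\ge s$, so Step 3(b) applies $P_{s-1}$ to $Q_0$ and $P_s$ to $Q_1$. By induction and (1), the distance is $\eta_{k,s}$.

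Now take $f=g_{p,r}$. ■

A random sample is complete with probability at least $1-2^n\exp(-m/2^n)$, which tends to 1 as $m$ grows. Hence no smaller function of $p$ and $r$ can replace $\eta_{p,r}$ in Theorem VI.1. Moreover, for $n\ge p+r$, the printed theorem fails for every $\varepsilon<\eta_{p,r}$.

One might instead read Kim's "error" as the excess over the best hypothesis in $F_n^r$. That version is also false.

**Example VII.1** *(Excess error)*: On $X_4$, let $f=v_3\wedge v_4$ when $v_1=0$, and $f=v_2$ when $v_1=1$. Fixing a single variable never makes $f$ constant, so $f\notin F_4^1$. On a complete sample, Findmin returns a tree with root $v_1$ and two subtrees of rank 1. Then $P_1$ replaces the 1-subtree by a leaf, giving error $1/4$. The rank-1 function $v_1\wedge v_2$ has error $1/8$. The excess is thus at least $1/8$ on every complete sample.

## VIII. Summary and Conclusions

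With Kim's sample size, Findmin followed by Prune has error at most $\eta_{p,r}+\varepsilon^2/2$ with probability at least $1-\delta$. Beyond the correctness of Findmin, the proof needs only the induction of Lemma V.1 and a union bound.

For given $p$, $r$ and $\varepsilon$, the printed guarantee holds for all $n$ if $\eta_{p,r}\le\varepsilon-\varepsilon^2/2$. It fails for all $n\ge p+r$ if $\eta_{p,r}>\varepsilon$. We have not decided the narrow range between these two conditions.
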